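\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{corol}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{obs}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\sg}[1]{#1^{\langle\alpha-1\rangle}}
\newcommand{\re}{\operatorname{Re}}

\title{Long-Range Dependence of Fractionally Integrated Moving Average Stable Processes: Sharp Kernel Conditions and Total Variation Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

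\begin{abstract}
\noindent A fractionally integrated moving average stable process is obtained by integrating a kernel $g$ against linear fractional stable motion, with $1<\alpha<2$ and $0<d<1-1/\alpha$. For causal, exponentially decaying $g$, Feltes and Lopes (2020) found the term of order $t^{\alpha(d-1)+1}$ in the characteristic function of two observations at lag $t$. We consider all $g\in L^1\cap L^\alpha$. If their formula holds at three specified frequencies, then the joint law of any fixed number of distant observations has a corresponding expansion in total variation. This expansion always holds outside a set of lags of density zero. We give an explicit condition on $g$ that is sufficient for it to hold without exceptional lags, and also necessary when $g\ge0$. In particular, the bound $g(x)=O(1/|x|)$ is enough, and it cannot be relaxed by any factor tending to infinity. For bounded kernels, the same condition applies to centered L\'evy noises with asymptotically Pareto tails of index $\alpha$, under a smoothing assumption on the noise.
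\end{abstract}

\section{Introduction}

This paper concerns the long-range dependence (LRD) of continuous-time fractionally integrated stable processes. These processes have no covariances, so their memory is usually described through characteristic functions. Throughout,
\[
1<\alpha<2,\qquad 0<d<1-\frac1\alpha,\qquad \gamma=\alpha(1-d)-1\in(0,1),\qquad k(x)=\frac{x^{d-1}}{\Gamma(d)}\,\I_{\{x>0\}}.
\]
Let $L_\alpha$ be a standard symmetric $\alpha$-stable L\'evy process, and let $M_d(t)=\int(k*\I_{(0,t]})(t-x)\,dL_\alpha(x)$, $t\ge0$, be the linear fractional stable motion, extended to $\R$ with stationary increments. The fractionally integrated moving average (FIMA) stable process with kernel $g$ is
\begin{equation}\label{Y}
Y_d(t)=\int_\R g(t-x)\,dM_d(x)=\int_\R f(t-x)\,dL_\alpha(x),\qquad f=k*g.
\end{equation}
For $\theta=(\theta_1,\theta_2)$, its dependence at lag $t$ is measured by
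\[
r(\theta;t)=\E e^{i\theta_1Y_d(t)+i\theta_2Y_d(0)}-K(\theta),\qquad K(\theta)=\E e^{i\theta_1Y_d(0)}\,\E e^{i\theta_2Y_d(0)}.
\]
Put $m=\int g$ and $F(a,b)=|a+b|^\alpha-|a|^\alpha-|b|^\alpha$. The main result of Feltes and Lopes (2020, theorem 4.3), written for positive lags, is the following. If $g$ vanishes on $(-\infty,0)$ and is bounded by a decaying exponential, then
\begin{equation}\label{FL}
\lim_{t\to\infty}t^\gamma r(\theta;t)=-K(\theta)C(\theta),\qquad C(\theta)=|m|^\alpha\int_0^\infty F\big(\theta_1k(x+1),\theta_2k(x)\big)\,dx.
\end{equation}

Formulas of this kind were proved by Astrauskas et al.\ (1991) for linear fractional stable noise, by Maejima and Yamamoto (2003) for fractional Ornstein--Uhlenbeck processes, and by Kokoszka and Taqqu (1996) for discrete moving averages with regularly varying coefficients. They rely on the pointwise asymptotics of the filter $f$. Hassler and Kokoszka (2010) showed, in discrete time, that summability of $g$ does not guarantee such asymptotics. Beyond characteristic functions, Pipiras et al.\ (2007) gave upper bounds for covariances of functions of stable variables. Makogin et al.\ (2021) gave conditions for integrability and non-integrability of the covariances of excursion indicators when $f\ge0$. Chang and Chen (2024) computed the maximal correlation of a stable pair. None of these works determines the kernels for which \eqref{FL} holds, or gives the leading term of the joint law in total variation.

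We address both questions for arbitrary $g\in L^1(\R)\cap L^\alpha(\R)$. Set
\[
\Phi(a,b)=\min\big\{|a||b|^{\alpha-1},|a|^{\alpha-1}|b|\big\},\qquad G_y(x)=\int_{x-y}^x|g(u)|\,du,
\]
and consider the condition
\begin{equation}\tag{W}\label{W}
\lim_{\delta\downarrow0}\ \limsup_{t\to\infty}\ t^\gamma\int_0^{\delta t}\int_\R\Phi\big(G_y(x),G_y(x+t)\big)\,dx\,\frac{dy}{y^{2+\gamma}}=0.
\end{equation}
It limits the mass that $g$ can place in pairs of short windows at distance $t$. Our results are as follows.
\begin{itemize}
\item Condition \eqref{W} is sufficient for \eqref{FL}, and it is necessary when $g\ge0$ and $\theta_1\theta_2\ne0$. For kernels of any sign, \eqref{FL} at three specified frequencies is equivalent to a first-order expansion in total variation of the law of $(Y_d(ts_1),\dots,Y_d(ts_n))$, for all fixed distinct $s_1,\dots,s_n$ (Theorem \ref{main}).
\item Without \eqref{W}, the expansion still holds outside a set of lags of density zero (Theorem \ref{mean}). If $m\neq0$, every bounded function of the process that is not a.e.\ constant has a non-integrable covariance (Corollary \ref{bounded}).
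\item Exponential decay can be replaced by $g(x)=O(1/|x|)$ or, for bounded $g$, by $\int_{|x|>t}|g|=o(t^{-\gamma})$. Both rates are sharp (Theorem \ref{sharp}).
\item For bounded $g$, condition \eqref{W} plays the same role for a class of possibly asymmetric L\'evy noises with asymptotically Pareto tails (Theorem \ref{levy}).
\end{itemize}
The pattern of these statements comes from renewal theory with infinite mean. There, convergence off a set of density zero is due to Garsia and Lamperti (1962), and an exact criterion in the form of a double limit is due to Caravenna and Doney (2019).

Section 2 fixes the notation and gives two lemmas. Section 3 linearizes the joint law of a stable vector and separates the large and small scales of the fractional integral. Section 4 proves the results listed above, and Section 5 contains final comments.

\section{Definitions and Preliminary Results}

We write $A\lesssim B$ if $A\le cB$, and $A\asymp B$ if also $B\lesssim A$. The constant $c$ may depend on fixed data, but never on $t$ or $\delta$. We put $\sg{a}=\operatorname{sign}(a)|a|^{\alpha-1}$. The total variation norm of a signed measure on $\R^n$ is $\|\mu\|=|\mu|(\R^n)$, and densities are identified with their measures. The sum of the $L^1$ norms of the derivatives of $\phi$ of orders $0,\dots,l$ is $\|\phi\|_{l,1}$, and $\hat\phi(\theta)=\int e^{i\langle\theta,y\rangle}\phi(y)\,dy$.

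For $h>0$, let $k_h=k\I_{(0,h]}$ and $k_h^c=k-k_h$. Then $\|k_h\|_1=h^d/\Gamma(d+1)$ and $k_h^c\in L^\alpha\cap L^\infty$.

\begin{defin}
A \emph{kernel} is a real function $g\in L^1(\R)\cap L^\alpha(\R)$ that is not a.e.\ zero. The \emph{FIMA stable process} with kernel $g$ is defined by the last integral in \eqref{Y}.
\end{defin}

Young's inequality gives $k*|g|\in L^\alpha$, so the process is well defined and stationary. Also $f\neq0$, because fractional integration is injective on $L^1$ (Samko et al., 1993, section 6). For $v\in L^\alpha$ we have $\E\exp\{i\int v\,dL_\alpha\}=\exp\{-\|v\|_\alpha^\alpha\}$ (Samorodnitsky and Taqqu, 1994, proposition 3.4.1). Hence
\begin{equation}\label{rI}
r(\theta;t)=K(\theta)\big(e^{-I(\theta;t)}-1\big),\qquad I(\theta;t)=\int_\R F\big(\theta_1f(x+t),\theta_2f(x)\big)\,dx.
\end{equation}
Since $I$ is bounded in $t$, we have $|r|\asymp|I|$. Moreover, \eqref{FL} is equivalent to $t^\gamma I(\theta;t)\to C(\theta)$.

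\begin{defin}[Feltes and Lopes, 2020]\label{LRD}
The process has \emph{long-range dependence} at $\theta$ if $|r(\theta;t)|\sim ct^{-\beta}$ as $t\to\infty$, for some $c>0$ and $\beta\in(0,1)$.
\end{defin}

The function $\Phi$ is homogeneous of degree $\alpha$. On $[0,\infty)^2$ it is nondecreasing and concave, hence subadditive, in each variable. Considering each term of the minimum separately, we also get, for nonnegative arguments,
\begin{equation}\label{Phi}
\Phi(a,\lambda b)\le\lambda^{\alpha-1}\Phi(a,b)\quad(0\le\lambda\le1),\qquad \sum_i\Phi(a_i,b_i)\le\Phi\Big(\sum_ia_i,\sum_ib_i\Big).
\end{equation}

\begin{lema}\label{elem}
For all real $a$ and $b$:
\begin{itemize}
\item[(i)] $|F(a,b)-\alpha\sg{a}b|\le3|b|^\alpha$;
\item[(ii)] $-F(a,b)-F(a,-b)\ge(2-\alpha)(|a|\wedge|b|)^\alpha$;
\item[(iii)] $F(a,b)$ has the sign of $ab$, and $|F(a,b)|\asymp\Phi(a,b)$.
\end{itemize}
\end{lema}

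\begin{proof}
For (i), integrate $|\sg{(a+u)}-\sg{a}|\le2|u|^{\alpha-1}$ from $0$ to $b$. In (ii) and (iii), symmetry and homogeneity allow us to take $a=1$ and $|b|\le1$. Concavity gives
\[
|1+b|^\alpha+|1-b|^\alpha\le2(1+b^2)^{\alpha/2}\le2+\alpha|b|^\alpha,
\]
which is (ii). The ratio $F(1,b)/b$ is positive and continuous on $[-1,1]\setminus\{0\}$ and tends to $\alpha$ at $0$, which gives (iii).
\end{proof}

In particular, $C(\theta)\neq0$ if and only if $m\theta_1\theta_2\neq0$. The next lemma uses a standard separation of small and large jumps (see Schilling et al., 2012).

\begin{lema}\label{smooth}
Let $\mu$ be an infinitely divisible law on $\R^n$ with characteristic function $e^{-\Psi}$. Suppose that, for some $M,\epsilon>0$ and all $\theta$,
\[
M^{-1}|\theta|^\epsilon-M\le\re\Psi(\theta)\le M(1+|\theta|^2).
\]
Then $\mu$ has a smooth density whose norm $\|\cdot\|_{4,1}$ is bounded in terms of $n$, $M$ and $\epsilon$.
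\end{lema}

\begin{proof}
Let $\Sigma$ and $\Lambda$ be the Gaussian covariance and the L\'evy measure of $\mu$. Integrating the upper bound against the standard normal law gives $\operatorname{tr}\Sigma+\int(1\wedge|y|^2)\,\Lambda(dy)\lesssim1$. Write $\mu=\mu'*\mu''$, where $\mu'$ has exponent
\[
\Xi(\theta)=\tfrac12\langle\theta,\Sigma\theta\rangle+\int_{|y|\le1}\big(1-e^{i\langle\theta,y\rangle}+i\langle\theta,y\rangle\big)\,\Lambda(dy).
\]
Then $|\re\Xi-\re\Psi|\lesssim1$, and each derivative of $\Xi$ of positive order is $\lesssim1+|\theta|$ in modulus. So $e^{-\Xi}$ lies in a bounded subset of the Schwartz space, and so does the density of $\mu'$. Convolution with the probability measure $\mu''$ does not increase $\|\cdot\|_{4,1}$.
\end{proof}

\section{Main Results I}

This section builds on two known ideas. The first is interpolation between the exponents of infinitely divisible laws, as in Houdr\'e et al.\ (1998). The second is Wolff's inequality (Hedberg and Wolff, 1983), which expresses the $L^\alpha$ norm of a Riesz potential as a sum over scales. We need a version of it for two potentials and the function $\Phi$.

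\subsection{Linearization of the Joint Law}

Let $\nu(dz)=c_\alpha|z|^{-1-\alpha}dz$, normalized by $\int(1-\cos z)\,\nu(dz)=1$. Write $\Delta_h\phi=\phi(\cdot-h)-\phi$, let $\partial_v$ be the derivative along $v$, and let $e_1,\dots,e_n$ be the standard basis. For $v\in\R^n$ and $\|\phi\|_{2,1}<\infty$, define
\begin{equation}\label{ops}
\LL_v\phi=\int_\R\big(\Delta_{zv}\phi+z\partial_v\phi\big)\,\nu(dz),\qquad \D_v=\LL_v-\sum_{j=1}^n\LL_{v_je_j}.
\end{equation}
Taylor's formula and scaling give, respectively,
\begin{equation}\label{taylor}
\|\Delta_h\phi+\partial_h\phi\|_1\lesssim(|h|\wedge|h|^2)\|\phi\|_{2,1},\qquad \int(|za|\wedge|za|^2)\,\nu(dz)\lesssim|a|^\alpha.
\end{equation}
Thus $\|\LL_v\phi\|_1\lesssim|v|^\alpha\|\phi\|_{2,1}$. The Fourier multiplier of $\LL_v$ is $-|\langle\theta,v\rangle|^\alpha$, so $\D_{\lambda v}=|\lambda|^\alpha\D_v$.

\begin{lema}\label{incr}
For $v\in\R^n$, $a\in\R$ and $1\le i\le n$,
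\[
\|\D_{v+ae_i}\phi-\D_v\phi\|_1\lesssim\|\phi\|_{2,1}\sum_{j\neq i}\Phi(a,v_j).
\]
\end{lema}

\begin{proof}
Put $b=v-v_ie_i$. The terms containing derivatives cancel, and the difference equals
\[
\int(\Delta_{zae_i}\Delta_{zb}\phi)(\cdot-zv_ie_i)\,\nu(dz).
\]
Its norm is $\lesssim\|\phi\|_{2,1}\int(1\wedge|za|)(1\wedge|zb|)\,\nu(dz)$. Bounding the first factor by $|za|$ and using \eqref{taylor}, we find that this integral is $\lesssim|a||b|^{\alpha-1}$. By symmetry it is $\lesssim\Phi(a,|b|)$. Subadditivity finishes the proof.
\end{proof}

For a vector $\bv=(v_1,\dots,v_n)$ of functions in $L^\alpha(\R)$, put $\D[\bv]\phi=\int\D_{\bv(x)}\phi\,dx$. This operator commutes with derivatives. Its Fourier multiplier is $-I_\bv$, where
\[
I_\bv(\theta)=\Big\|\sum_j\theta_jv_j\Big\|_\alpha^\alpha-\sum_j\|\theta_jv_j\|_\alpha^\alpha.
\]
We show that it is controlled by three frequencies for each pair of coordinates. Let
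\[
\Theta=\{(1,1),(1,-1),(1,2)\},\qquad N(\bv)=\sum_{i<j}\sum_{\theta\in\Theta}\Big|\int_\R F(\theta_1v_i,\theta_2v_j)\,dx\Big|.
\]

\begin{prop}\label{three}
We have $\|\D[\bv]\phi\|_1\lesssim N(\bv)\|\phi\|_{2,1}$, with a constant depending only on $\alpha$ and $n$.
\end{prop}

\begin{proof}
For $i\ne j$, set
\[
A_{ij}=\int_{\{|v_j|\le|v_i|\}}\sg{v_i}v_j\,dx,\qquad B_{ij}=\int(|v_i|\wedge|v_j|)^\alpha dx.
\]
Lemma \ref{elem}(ii) gives $B_{ij}\lesssim N(\bv)$. Apply Lemma \ref{elem}(i) to $F(v_i,\lambda v_j)$ on $\{|v_j|\le|v_i|\}$ and to $F(\lambda v_j,v_i)$ on the complement. The set $\{|v_i|=|v_j|\}$ contributes at most $B_{ij}$ to $|A_{ji}|$, so
\[
\int F(v_i,\lambda v_j)\,dx=\alpha\lambda A_{ij}+\alpha\lambda^{\alpha-1}A_{ji}+O(B_{ij}),\qquad\lambda=1,2.
\]
This linear system is invertible because $\alpha\neq2$. Hence $|A_{ij}|+|A_{ji}|\lesssim N(\bv)$.

Next, fix a vector $v\in\R^n$ and an index $i$, and put $b=v-v_ie_i$. Then
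\[
\LL_v\phi-\LL_{v_ie_i}\phi=\int(\Delta_{zb}\phi+z\partial_b\phi)(\cdot-zv_ie_i)\,\nu(dz)-\int z\,\Delta_{zv_ie_i}\partial_b\phi\,\nu(dz).
\]
By \eqref{taylor}, the first integral has norm $\lesssim|b|^\alpha\|\phi\|_{2,1}$. Define $T_{ij}\phi=-\int z\,\Delta_{ze_i}\partial_{e_j}\phi\,\nu(dz)$, so that $\|T_{ij}\phi\|_1\lesssim\|\phi\|_{2,1}$. Rescaling $z$ in the second integral, and bounding $\LL_{v_je_j}\phi$ for $j\ne i$ by \eqref{taylor}, we obtain
\begin{equation}\label{expand}
\Big\|\D_v\phi-\sum_{j\ne i}\sg{v_i}v_j\,T_{ij}\phi\Big\|_1\lesssim\|\phi\|_{2,1}\sum_{j\ne i}|v_j|^\alpha.
\end{equation}

Let $E_i$ be the set of $x$ at which $i$ is the first index maximizing $|v_i(x)|$. For $j\neq i$ we have $\int_{E_i}|v_j|^\alpha\le B_{ij}$. A point of $\{|v_j|\le|v_i|\}\setminus E_i$ lies in some $E_l$ with $l\ne i$, and there $|\sg{v_i}v_j|\le(|v_i|\wedge|v_l|)^\alpha$. Therefore
\[
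\Big|\int_{E_i}\sg{v_i}v_j\,dx\Big|\le|A_{ij}|+\sum_{l\ne i}B_{il}\lesssim N(\bv).
\]
Use \eqref{expand} with $v=\bv(x)$ on $E_i$, integrate, and sum over $i$.
\end{proof}

\begin{teo}\label{lin}
Suppose that $\|v_j\|_\alpha=\sigma>0$ for all $j$. Let $P$ be the law of $(\int v_j\,dL_\alpha)_{j\le n}$, let $p_0$ be the product of its marginal densities, and put $\varepsilon=\|\D[\bv]p_0\|_1$. Then
\[
\|P-p_0-\D[\bv]p_0\|\lesssim\varepsilon\wedge\varepsilon^2,
\]
with a constant depending only on $\alpha$, $n$ and $\sigma$.
\end{teo}

\begin{proof}
Let $\Psi_0(\theta)=\sigma^\alpha\sum_j|\theta_j|^\alpha$ and $\Psi_\tau=\Psi_0+\tau I_\bv$ for $0\le\tau\le1$. Each $\Psi_\tau$ is a convex combination of the exponents of $p_0$ and $P$, so it is the exponent of a stable law.

Taking Fourier transforms gives $|I_\bv|e^{-\Psi_0}\le\varepsilon$. By homogeneity, $|I_\bv|\le c_1\varepsilon\Psi_0$ for a constant $c_1\ge1$. In particular, $N(\bv)\lesssim\varepsilon$. If $c_1\varepsilon>1/2$, the trivial bound $2+\varepsilon$ proves the claim.

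Otherwise $\Psi_0/2\le\Psi_\tau\le3\Psi_0/2$, and Lemma \ref{smooth} provides densities $p_\tau$ with $\|p_\tau\|_{4,1}\lesssim1$. Taylor's formula for $\tau\mapsto e^{-\Psi_\tau}$ and Fourier inversion give
\begin{equation}\label{duhamel}
p_1=p_0+\D[\bv]p_0+\int_0^1(1-\tau)\,\D[\bv]^2p_\tau\,d\tau.
\end{equation}
Two applications of Proposition \ref{three} show that the last term has norm $\lesssim N(\bv)^2\lesssim\varepsilon^2$.
\end{proof}

\subsection{Large and Small Scales of the Fractional Integral}

Fix a kernel $g$ and $s=(s_1,\dots,s_n)$ with $s_1>\dots>s_n$. For a function $h$ on $\R$, we write $h(x+s)$ for the vector $(h(x+s_1),\dots,h(x+s_n))$. Put $g_t(x)=tg(tx)$ and
\[
f_t=k*g_t=u+w,\qquad u=k_\delta^c*g_t,\qquad w=k_\delta*g_t.
\]
A change of variables shows that
\begin{equation}\label{scale}
f_t(x)=t^{1-d}f(tx),\qquad w(x)=t^{1-d}(k_{\delta t}*g)(tx).
\end{equation}

\begin{defin}
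A quantity $Q(t,\delta)$ with values in a normed space is \emph{negligible} if $\lim_{\delta\downarrow0}\limsup_{t\to\infty}\|Q(t,\delta)\|=0$.
\end{defin}

\begin{prop}\label{split}
Let $H_t$ map $\R^n$ into a Banach space, with $H_t(0)=0$ and $H_t\to H$ pointwise as $t\to\infty$. Suppose that, for all $v$, $a$ and $i$,
\begin{equation}\label{Hincr}
\|H_t(v+ae_i)-H_t(v)\|\lesssim\sum_{j\ne i}\Phi(a,v_j).
\end{equation}
Then the following quantity is negligible:
\[
\int H_t(f_t(x+s))\,dx-\int H(mk(x+s))\,dx-\int H_t(w(x+s))\,dx.
\]
If $g$ is bounded, it suffices to assume \eqref{Hincr} for $|a|,|v|\le Rt^{1-d}$, for each $R$, with a constant depending on $R$.
\end{prop}

\begin{proof}
For $\xi,\eta\in\R^n$, let $\Phi_n(\xi,\eta)=\sum_{i\ne j}\Phi(\xi_i,\eta_j)$. Changing one coordinate at a time gives
\begin{equation}\label{H1}
\|H_t(\xi+\eta)-H_t(\xi)\|\lesssim\Phi_n(\xi,\eta)+\Phi_n(\eta,\eta),\qquad\|H_t(\eta)\|\lesssim\Phi_n(\eta,\eta).
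\end{equation}
These bounds pass to $H$. We claim that
\begin{equation}\label{H2}
\|H_t(\xi+\eta)-H_t(\xi)-H_t(\eta)\|\lesssim\Phi_n(\xi,\eta).
\end{equation}
By symmetry, assume that $\xi_l$ has the largest modulus among the $2n$ coordinates. In each pair $i\ne j$, one index, say $i$, differs from $l$, and then $\Phi(\eta_i,\eta_j)\le\Phi(\eta_i,\xi_l)$. Thus $\Phi_n(\eta,\eta)\le n^2\Phi_n(\xi,\eta)$, and \eqref{H2} follows from \eqref{H1}.

Fix $\delta<\frac12\min_{i\ne j}|s_i-s_j|$. By the usual approximate identity theorem, as $t\to\infty$,
\[
u\to mk_\delta^c\ \text{ in }L^\alpha,\qquad w\to mk_\delta\ \text{ in }L^1.
\]
Also $\|u\|_\infty\le k(\delta)\|g\|_1$, so $u$ converges boundedly in measure. For $i\ne j$ it follows that
\[
\lim_{t\to\infty}\int|w(x+s_i)|\,|u(x+s_j)|^{\alpha-1}dx=|m|^\alpha\int k_\delta(x+s_i)\,k_\delta^c(x+s_j)^{\alpha-1}dx\lesssim\delta^d.
\]
Hence $\int\Phi_n(u(x+s),w(x+s))\,dx$ is negligible.

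By \eqref{H2}, it remains to treat $\int H_t(u(x+s))\,dx$. From \eqref{H1}, the bound $\Phi(a,b)\le|a||b|^{\alpha-1}$ and H\"older's inequality,
\[
\int\|H_t(u(x+s))-H_t(mk_\delta^c(x+s))\|\,dx\to0.
\]
Since $\|H_t(v)\|\lesssim|v|^\alpha$, dominated convergence now gives $\int H_t(u(x+s))\,dx\to\int H(mk_\delta^c(x+s))\,dx$. As $\delta\downarrow0$, this tends to $\int H(mk(x+s))\,dx$, again by dominated convergence. Indeed, the majorant $\Phi_n(k(x+s),k(x+s))$ vanishes for $x\le-s_1$, is $O(|x+s_i|^{(d-1)(\alpha-1)})$ near each $-s_i$, and is $O(x^{-1-\gamma})$ at infinity.

If $g$ is bounded, then $|u|+|w|\le t^{1-d}\|k*|g|\|_\infty$. For each $\delta$ and all large $t$, every argument of $H_t$ used above then lies in the stated range, with $R$ independent of $\delta$.
\end{proof}

The contribution of $w$ will be measured by the following two quantities:
\begin{align*}
J(h,t)&=\int_\R\Phi\big((k_h*|g|)(x),(k_h*|g|)(x+t)\big)\,dx,\\
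W(h,t)&=\int_0^hS(y)\,\frac{dy}{y^{2+\gamma}},\qquad\text{where } S(y)=\int_\R\Phi\big(G_y(x),G_y(x+t)\big)\,dx.
\end{align*}

\begin{prop}\label{wolff}
We have $W(h,t)\lesssim J(h,t)\lesssim W(4h,t)$, with constants depending only on $\alpha$ and $d$. In particular, \eqref{W} holds if and only if $t^\gamma J(\delta t,t)$ is negligible.
\end{prop}

\begin{proof}
For $i\ge0$, put $y_i=2^{-i}h$, $a_i=y_i^{d-1}G_{y_i}$ and $b_i=a_i(\cdot+t)$. Since $k_h\asymp\sum_iy_i^{d-1}\I_{(0,y_i]}$, we have $J(h,t)\asymp\int\Phi(\sum_ia_i,\sum_ib_i)\,dx$. By \eqref{Phi} and the monotonicity of $S$,
\[
J(h,t)\gtrsim\sum_i\int\Phi(a_i,b_i)\,dx=\sum_iy_i^{-1-\gamma}S(y_i)\gtrsim W(h,t).
\]

For the upper bound, let $0<z\le y$. For $0\le\xi\le y$ we have $G_y(x-\xi)\le G_{2y}(x)$. Fubini's theorem also gives $\int_0^yG_z(x-\xi)\,d\xi\le zG_{2y}(x)$. In the integral below, replace $x$ by $x-\xi$, average over $\xi\in[0,y]$, and apply Jensen's inequality in the second argument. We get
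\[
\int\Phi\Big(\frac{G_y(x)}{y},\frac{G_z(x+t)}{z}\Big)dx\le\int\Phi\Big(\frac{G_{2y}(x)}{y},\frac{G_{2y}(x+t)}{y}\Big)dx=y^{-\alpha}S(2y).
\]
Together with \eqref{Phi}, this gives, for $j\ge i$,
\[
\int\Phi(a_i,b_j)\,dx\le2^{-(j-i)d(\alpha-1)}\,y_i^{-1-\gamma}S(2y_i).
\]
The same bound holds for $\int\Phi(a_j,b_i)\,dx$. By subadditivity in each variable,
\[
J(h,t)\lesssim\sum_{i,j}\int\Phi(a_i,b_j)\,dx\lesssim\sum_iy_i^{-1-\gamma}S(2y_i)\lesssim\sum_i\int_{2y_i}^{4y_i}S(y)\frac{dy}{y^{2+\gamma}}=W(4h,t).\qedhere
\]
\end{proof}

\section{Main Results II}

We now return to the FIMA stable process. For $n\ge2$ and $s_1>\dots>s_n$, let $P_{t,s}$ be the law of $(Y_d(ts_1),\dots,Y_d(ts_n))$. Let $p$ be the density of $Y_d(0)$ and $p_0=p^{\otimes n}$. Define
\begin{equation}\label{q}
q_s=\int_\R\D_{mk(x+s)}p_0\,dx,\qquad\mathcal E_s(t)=\big\|t^\gamma(P_{t,s}-p_0)-q_s\big\|.
\end{equation}
By Lemma \ref{incr} and the majorant in the proof of Proposition \ref{split}, the integral converges in $L^1(\R^n)$. For $s=(1,0)$ we have $\hat q_s=-KC$ and
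\begin{equation}\label{q2}
q_s(y)=\int_0^\infty\!\!\int_\R\big[p(y_1-zmk(x+1))-p(y_1)\big]\big[p(y_2-zmk(x))-p(y_2)\big]\,\nu(dz)\,dx.
\end{equation}
Thus $q_s$ describes the effect of one large jump shared by the observations. We also need the truncated version of \eqref{rI},
\[
I_\delta(\theta;t)=\int_\R F\big(\theta_1(k_{\delta t}*g)(x+t),\theta_2(k_{\delta t}*g)(x)\big)\,dx.
\]

\begin{teo}\label{main}
For every kernel $g$, the following statements are equivalent.
\begin{itemize}
\item[(a)] Formula \eqref{FL} holds for the three frequencies $\theta\in\Theta$.
\item[(b)] For all $n\ge2$ and $s_1>\dots>s_n$, as $t\to\infty$,
\[
\big\|P_{t,s}-p_0-t^{-\gamma}q_s\big\|=o(t^{-\gamma}).
\]
\item[(c)] The quantity $t^\gamma I_\delta(\theta;t)$ is negligible for each $\theta\in\Theta$.
\end{itemize}
They imply \eqref{FL} for every $\theta$, and they hold under \eqref{W}. If $g\ge0$, they are equivalent to \eqref{W}, and also to \eqref{FL} at any single $\theta$ with $\theta_1\theta_2\neq0$.
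\end{teo}

\begin{proof}
Take $\bv(x)=f(x+ts)$ and $H_t(v)=H(v)=\D_vp_0$. By \eqref{scale} and homogeneity, $t^\gamma\D[\bv]p_0=\int H(f_t(x+s))\,dx$. Lemma \ref{incr} and Proposition \ref{split} show that
\begin{equation}\label{master}
t^\gamma\D[\bv]p_0-q_s-\D[w(\cdot+s)]p_0\quad\text{is negligible in }L^1(\R^n).
\end{equation}
Take Fourier transforms with $s=(1,0)$. Then $t^\gamma I(\theta;t)-C(\theta)-t^\gamma I_\delta(\theta;t)$ is negligible. So, for each $\theta$,
\begin{equation}\label{onefreq}
\text{\eqref{FL} holds at }\theta\iff t^\gamma I_\delta(\theta;t)\text{ is negligible}.
\end{equation}
This proves that (a) and (c) are equivalent. Taking Fourier transforms in (b) gives \eqref{FL} for every $\theta$.

To derive (b) from (c), put $\rho(t)=\|t^\gamma\D[\bv]p_0-q_s\|_1$. In Theorem \ref{lin} we have $\varepsilon\le t^{-\gamma}(\|q_s\|_1+\rho(t))$. Considering separately the cases $\rho(t)\le\|q_s\|_1$ and $\rho(t)>\|q_s\|_1$, we get
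\[
\varepsilon\wedge\varepsilon^2\le4t^{-2\gamma}\|q_s\|_1^2+2t^{-\gamma}\rho(t).
\]
Hence $\mathcal E_s(t)\lesssim\rho(t)+t^{-\gamma}$. By \eqref{master} and Proposition \ref{three}, $\rho(t)$ is at most a constant times $N(w(\cdot+s))$, plus a negligible term. Put $s_{ij}=s_i-s_j$ and use \eqref{scale}. This gives
\begin{equation}\label{key}
\mathcal E_s(t)\lesssim\sum_{i<j}\sum_{\theta\in\Theta}t^\gamma\big|I_{\delta/s_{ij}}(\theta;ts_{ij})\big|+Q(t,\delta),
\end{equation}
with $Q$ negligible. This estimate holds for every kernel, and it shows that (c) implies (b).

Finally, Lemma \ref{elem}(iii) gives
\begin{equation}\label{IJ}
|I_\delta(\theta;t)|\lesssim J(\delta t,t).
\end{equation}
If $g\ge0$ and $\theta_1\theta_2\ne0$, the integrand of $I_\delta$ has constant sign, so the reverse inequality holds as well. The remaining assertions follow from \eqref{onefreq} and Proposition \ref{wolff}.
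\end{proof}

The next theorem shows that the expansion can fail only on a sparse set of lags.

\begin{teo}\label{mean}
For every kernel $g$, every $n\ge2$ and all $s_1>\dots>s_n$,
\[
\lim_{T\to\infty}\frac1T\int_T^{2T}\mathcal E_s(t)\,dt=0.
\]
Consequently, $\mathcal E_s(t)\to0$ as $t\to\infty$ outside a set of density zero, which may depend on $s$.
\end{teo}

\begin{proof}
Let $V=k_{2\delta T}*|g|$, so that $\|V\|_1\lesssim(\delta T)^d$. Since $0<\alpha-1<1$, Jensen's inequality gives
\[
\frac1T\int_T^{2T}J(\delta t,t)\,dt\le\int V(x)\,\frac1T\int_T^{2T}V(x+t)^{\alpha-1}dt\,dx\le\|V\|_1^\alpha\,T^{1-\alpha}\lesssim\delta^{\alpha d}\,T^{-\gamma}.
\]
Apply this with $(Ts_{ij},\delta/s_{ij})$ in place of $(T,\delta)$. By \eqref{IJ}, the average over $[T,2T]$ of the double sum in \eqref{key} is $\lesssim\delta^{\alpha d}$. Let $T\to\infty$ and then $\delta\downarrow0$. The last assertion follows from Markov's inequality on the intervals $[2^l,2^{l+1}]$.
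\end{proof}

\begin{corol}
Let $g\ge0$ be a kernel and $\theta_1\theta_2\neq0$. The FIMA stable process has long-range dependence at $\theta$, in the sense of Definition \ref{LRD}, if and only if \eqref{W} holds.
\end{corol}

\begin{proof}
Sufficiency follows from Theorem \ref{main}, since $C(\theta)\ne0$. Conversely, suppose that $|r(\theta;t)|\sim ct^{-\beta}$. By Theorem \ref{mean}, \eqref{FL} holds along a sequence. This forces $\beta=\gamma$ and $c=K(\theta)|C(\theta)|$. By Lemma \ref{elem}(iii), $r(\theta;t)C(\theta)\le0$ for all $t$. Hence \eqref{FL} holds at $\theta$, and Theorem \ref{main} gives \eqref{W}.
\end{proof}

For Gaussian processes, a function of high Hermite rank can turn long memory into short memory. For bounded functions of a FIMA stable process with $m\ne0$, this cannot happen at the level of covariances.

\begin{corol}\label{bounded}
Let $g$ be a kernel with $m\ne0$, and let $h$ be a real bounded Borel function that is not a.e.\ constant. Put $\tilde h(y)=\E h(Y_d(0)+y)-\E h(Y_d(0))$. Then
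\[
c(h)=\int_0^\infty\!\!\int_\R\tilde h(zmk(x+1))\,\tilde h(zmk(x))\,\nu(dz)\,dx
\]
is finite and strictly positive, and
\[
\int_0^T\operatorname{Cov}\big(h(Y_d(t)),h(Y_d(0))\big)\,dt\sim\frac{c(h)}{1-\gamma}\,T^{1-\gamma}.
\]
Under \eqref{W}, the covariance itself is asymptotic to $c(h)t^{-\gamma}$.
\end{corol}

\begin{proof}
By \eqref{q2}, $c(h)$ is the integral of $h(y_1)h(y_2)$ against $q_{(1,0)}$. In view of Theorems \ref{main} and \ref{mean}, it only remains to prove that $c(h)>0$. For $a\ne b$, scaling gives
\[
\int_\R\int_\R\tilde h(zmk(x+a))\,\tilde h(zmk(x+b))\,\nu(dz)\,dx=c(h)|a-b|^{-\gamma}.
\]
Since $p'\in L^1$, the function $\tilde h$ is continuous and $|\tilde h(y)|\lesssim1\wedge|y|$. The integral of the absolute value of the integrand is therefore $\lesssim|a-b|^{-\gamma}$. As $\gamma<1$, we may integrate over $(a,b)\in[0,1]^2$ to obtain
\[
\frac{2c(h)}{(1-\gamma)(2-\gamma)}=\int_\R\int_\R\Big(\int_x^{x+1}\tilde h(zmk(y))\,dy\Big)^2dx\,\nu(dz).
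\]
Suppose that this is zero. Taking $x\in(-1,0)$, we see that for a.e.\ $z$ the integral $\int_0^a\tilde h(zmk(y))\,dy$ vanishes for all $a\in(0,1)$. By continuity, $\tilde h\equiv0$. So $h-\E h(Y_d(0))$ annihilates all translates of $p$. Because $\hat p$ has no zeros, Wiener's theorem says that these translates span a dense subspace of $L^1$. Thus $h$ is a.e.\ constant, a contradiction.
\end{proof}

\begin{obs}
The assumption $m\neq0$ cannot simply be omitted, and it is implicit in theorem 4.4 of Feltes and Lopes (2020). For $g=\I_{[0,1)}-\I_{[1,2)}$, the function $f$ is bounded, vanishes on $(-\infty,0)$ and is $O(x^{d-2})$. Since $\Phi(a,b)\le|ab|^{\alpha/2}$, we get $\int|r(\theta;t)|\,dt\lesssim(\int|f|^{\alpha/2})^2<\infty$.
\end{obs}

We next determine how much decay of $g$ guarantees \eqref{W}.

\begin{teo}\label{sharp}
A kernel $g$ satisfies \eqref{W} in each of the following cases:
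\begin{itemize}
\item[(i)] $g(x)=O(1/|x|)$ as $|x|\to\infty$;
\item[(ii)] $g$ is bounded and $\int_{|x|>t}|g(x)|\,dx=o(t^{-\gamma})$.
\end{itemize}
Both rates are sharp among bounded nonnegative kernels supported on $[0,\infty)$:
\begin{itemize}
\item[(iii)] if $\omega(x)\to\infty$, there is such a kernel with $g(x)\le\omega(x)/x$ for large $x$, for which $\limsup_{t\to\infty}t^\gamma|r(\theta;t)|=\infty$ whenever $\theta_1\theta_2\ne0$;
\item[(iv)] there is such a kernel with $\int_t^\infty g=O(t^{-\gamma})$, for which \eqref{FL} fails whenever $\theta_1\theta_2\neq0$.
\end{itemize}
\end{teo}

\begin{proof}
Let $\delta\le1/4$, $V=k_{\delta t}*|g|$ and $V_1=k_{\delta t}*(|g|\I_{\{|\cdot|\ge t/4\}})$. Then $V=V_1$ on $\{|x|\ge t/2\}$, and one of the points $x$, $x+t$ always lies in this set. Thus
\[
J(\delta t,t)\le\sum_\pm\int\Phi\big(V_1(x),V(x\pm t)\big)\,dx.
\]
In case (i), $\|V_1\|_\infty\lesssim(\delta t)^d/t$ for large $t$, so
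\[
J(\delta t,t)\le2\|V_1\|_\infty^{\alpha-1}\|V\|_1\lesssim\delta^{\alpha d}t^{-\gamma}.
\]
In case (ii), $\bar f=k*|g|$ belongs to $L^\alpha\cap L^\infty$. Using the other term of the minimum defining $\Phi$, we get
\[
J(\delta t,t)\le2\int_{|y|\ge t/4}|g(y)|\,dy\ \cdot\ \sup_y\int k(x-y)\bar f(x)^{\alpha-1}dx.
\]
The supremum is at most $\|k_1\|_1\|\bar f\|_\infty^{\alpha-1}+\|k_1^c\|_\alpha\|\bar f\|_\alpha^{\alpha-1}$, so $J(\delta t,t)=o(t^{-\gamma})$. In both cases, Proposition \ref{wolff} gives \eqref{W}.

For the examples, take
\[
g=\I_{[0,1]}+\sum_{l\ge1}\frac{m_l}{y_l}\,\I_{[t_l,\,t_l+y_l]},
\]
where $t_1\ge2$, $t_{l+1}\ge4t_l$, $1\le y_l\le t_l$, $0<m_l\le1$ and $\sum m_l<\infty$. Let $h\ge2y_l$ and $x\in(y_l,2y_l]$. Then $(k_h*g)(x)\ge k(2y_l)$ and $(k_h*g)(x+t_l)\ge m_lk(2y_l)$. For $\theta_1\theta_2\ne0$ it follows that
\begin{equation}\label{bump}
|r(\theta;t_l)|\asymp|I(\theta;t_l)|\gtrsim J(h,t_l)\gtrsim m_l\,y_l^{-\gamma}.
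\end{equation}
For (iii), take $m_l=2^{-l}$ and $y_l=4^{-l/\gamma}t_l$. Choose $t_l$ so large that $y_l\ge1$ and $\omega\ge4^{l/\gamma}$ on $[t_l,\infty)$. Then $g(x)\le\omega(x)/x$ for $x\ge t_1$, and $t_l^\gamma|r(\theta;t_l)|\gtrsim2^l$.

For (iv), take $t_l=4^l$, $y_l=1$ and $m_l=t_l^{-\gamma}$. By \eqref{bump}, $t_l^\gamma J(\delta t_l,t_l)\gtrsim1$ once $\delta t_l\ge2$. So \eqref{W} fails, and Theorem \ref{main} applies.
\end{proof}

\begin{obs}
With $m_l=t_l^{-\gamma}/l$ in the last example, case (ii) applies. However, $\gamma<1-d$ gives $f(t_l+2)/k(t_l+2)\to\infty$. Thus Theorem \ref{main}(b) covers filters that do not even satisfy $f(x)=O(x^{d-1})$.
\end{obs}

Finally, we show that \eqref{W} is not specific to stable noise. Let $L$ be a centered L\'evy process with $\E e^{i\xi L(1)}=e^{-\psi(\xi)}$, where
\[
\psi(\xi)=\tfrac12\varsigma^2\xi^2+\int(1-e^{i\xi z}+i\xi z)\,\Pi(dz).
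\]
We assume the following.
\begin{itemize}
\item[(L1)] As $z\to\infty$, $z^\alpha\Pi(z,\infty)\to c_+$ and $z^\alpha\Pi(-\infty,-z)\to c_-$, with $0<c_++c_-<\infty$.
\item[(L2)] There is $\epsilon>0$ such that $\re\psi(\xi)\ge|\xi|^\epsilon$ for all large $|\xi|$.
\end{itemize}
Let $\nu_0$ be the measure on $\R\setminus\{0\}$ whose tails are exactly $c_\pm z^{-\alpha}$.

\begin{teo}\label{levy}
Assume (L1) and (L2), and let $g$ be a bounded kernel. Define $P_{t,s}$ and $p_0$ from the process $\int f(t-x)\,dL(x)$. Define $q_s$ by \eqref{q}, with $\nu_0$ in place of $\nu$ in \eqref{ops}. Then \eqref{W} implies statement (b) of Theorem \ref{main}. If $g\ge0$, the converse also holds.
\end{teo}

\begin{proof}
\emph{Scaling of the noise.} Put $\Pi_\lambda(A)=\lambda^{-\alpha}\Pi(A/\lambda)$. By (L1), its tails converge to those of $\nu_0$ as $\lambda\downarrow0$. For $a\ge\lambda$, integration by parts gives
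\[
\int_{|z|>a}|z|\,\Pi_\lambda(dz)\lesssim a^{1-\alpha},\qquad\int_{|z|\le a}z^2\,\Pi_\lambda(dz)\lesssim a^{2-\alpha}.
\]
Hence, as finite measures on $\R\setminus\{0\}$,
\begin{equation}\label{weak}
(|z|\wedge z^2)\,\Pi_\lambda(dz)\to(|z|\wedge z^2)\,\nu_0(dz)\quad\text{weakly}.
\end{equation}
Moreover, the second bound in \eqref{taylor} holds for $\Pi$ when $a$ is bounded, and $|\psi(\xi)|\lesssim|\xi|^\alpha+\xi^2$.

\emph{Smoothness.} The function $f$ is bounded, uniformly continuous and in $L^\alpha$, so it vanishes at infinity. By the preceding bounds the process is well defined (Rajput and Rosi\'nski, 1989, theorem 2.7). The product law and $P_{t,s}$ have exponents
\[
\Psi_0(\theta)=\sum_j\int\psi(\theta_jf(x))\,dx,\qquad\Psi_1(\theta)=\int\psi\big(\langle\theta,f(x+ts)\rangle\big)\,dx.
\]
Both are $\lesssim|\theta|^\alpha+|\theta|^2$ in modulus. Choose a bounded interval $U$ and $c>0$ with $|f|\ge2c$ on $U$. For all large $t$ and every $\theta$, we have $|\langle\theta,f(x+ts)\rangle|\ge c|\theta_i|$ on $U-ts_i$, where $i$ maximizes $|\theta_i|$. By (L2), Lemma \ref{smooth} applies to $(1-\tau)\Psi_0+\tau\Psi_1$, uniformly in $\tau\in[0,1]$ and large $t$. The corresponding densities satisfy $\|p_\tau\|_{4,1}\lesssim1$.

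\emph{Sufficiency.} Define $\tilde\D_v$ as in \eqref{ops}, using $\Pi$ in place of $\nu$ and adding $\frac12\varsigma^2\partial_v^2$ to $\LL_v$. The modified $\LL_v$ has multiplier $-\psi(\langle\theta,v\rangle)$. The proof of Lemma \ref{incr} remains valid for $|a|,|v|\le R$. Indeed, the additional Gaussian term has norm $\lesssim|a||b|\,\|\phi\|_{2,1}$, and $|a||b|\le R^{2-\alpha}\Phi(a,|b|)$.

Put $\lambda=t^{d-1}$ and $H_t(v)=\lambda^{-\alpha}\tilde\D_{\lambda v}p_0$. Then \eqref{Hincr} holds for $|a|,|v|\le Rt^{1-d}$. The map $z\mapsto(\Delta_{zv}p_0+z\partial_vp_0)/(|z|\wedge z^2)$ is bounded and continuous from $\R\setminus\{0\}$ to $L^1$, and the Gaussian part of $H_t(v)$ is $O(\lambda^{2-\alpha})$. By \eqref{weak}, $H_t(v)$ converges to $\D_vp_0$ formed with $\nu_0$. With $\bv(x)=f(x+ts)$, Proposition \ref{split} shows that
\begin{equation}\label{master2}
t^\gamma\tilde\D[\bv]p_0-q_s-\int H_t(w(x+s))\,dx\quad\text{is negligible}.
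\end{equation}
By \eqref{H1}, the last integral has norm $\lesssim\sum_{i<j}t^\gamma J(\delta t,ts_{ij})$, which is negligible under \eqref{W}. So $t^\gamma\tilde\D[\bv]p_0\to q_s$ in $L^1$. Under \eqref{W} we also have
\[
\|\tilde\D[\bv]\phi\|_1\lesssim\|\phi\|_{2,1}\sum_{i<j}\int\Phi(v_i,v_j)\,dx\lesssim t^{-\gamma}\|\phi\|_{2,1}.
\]
The last step follows from Lemma \ref{elem}(iii) and Theorem \ref{main} for the kernel $|g|$. Formula \eqref{duhamel} holds with $\tilde\D$, and its remainder is therefore $O(t^{-2\gamma})$. This proves (b).

\emph{Necessity.} Let $\varrho=\re\psi$. By \eqref{weak}, as $\xi\downarrow0$,
\[
\varrho'(\xi)=\varsigma^2\xi+\xi^{\alpha-1}\int z\sin z\,\Pi_\xi(dz)\sim\kappa\,\xi^{\alpha-1},\qquad\kappa=\alpha\int(1-\cos z)\,\nu_0(dz)>0.
\]
For $0\le\xi\le a$ we have $\xi^{\alpha-1}\le2^{1-\alpha}(a+\xi)^{\alpha-1}$. Hence there is $a_0>0$ such that, for $0\le b\le a\le a_0$,
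\begin{equation}\label{low}
\varrho(a+b)-\varrho(a)-\varrho(b)=\int_0^b\big(\varrho'(a+\xi)-\varrho'(\xi)\big)\,d\xi\gtrsim\Phi(a,b).
\end{equation}
Suppose that $g\ge0$ and that (b) holds. Take $s=(1,0)$ and $\theta=(\eta,\eta)$. Choose $\eta>0$ so small that $\eta\|f\|_\infty\le a_0$ and $|\Psi_1(\theta)-\Psi_0(\theta)|\le1$ for all $t$. Then (b) gives
\[
-t^\gamma\big(\Psi_1(\theta)-\Psi_0(\theta)\big)e^{-\Psi_0(\theta)}\to\hat q_s(\theta).
\]
The left side is the Fourier transform of $t^\gamma\tilde\D[\bv]p_0$ at $\theta$. Take Fourier transforms in \eqref{master2}, divide by $e^{-\Psi_0(\theta)}$, and take real parts. We find that
\[
t^\gamma\int\big[\varrho(a+b)-\varrho(a)-\varrho(b)\big]dx,\qquad a=\eta(k_{\delta t}*g)(x+t),\quad b=\eta(k_{\delta t}*g)(x),
\]
is negligible. By \eqref{low} and Proposition \ref{wolff}, \eqref{W} holds.
\end{proof}

\section{Conclusions}

The formula of Feltes and Lopes (2020) is the Fourier transform of an expansion of the joint law in total variation. For every kernel in $L^1\cap L^\alpha$, that expansion holds outside a set of lags of density zero. For nonnegative kernels, it holds without exceptional lags exactly when \eqref{W} does. This criterion persists for bounded nonnegative kernels and noises satisfying (L1) and (L2). For kernels that change sign, we have shown only that \eqref{W} is sufficient. In the stable case the exact criterion is then statement (c) of Theorem \ref{main}, which allows for cancellation but is less explicit.

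\begin{thebibliography}{99}
\small
\bibitem{ALT} Astrauskas, A., L\'evy, J.B. and Taqqu, M.S. (1991). The asymptotic dependence structure of the linear fractional L\'evy motion. \emph{Lithuanian Math. J.} 31, 1--19.
\bibitem{CD} Caravenna, F. and Doney, R. (2019). Local large deviations and the strong renewal theorem. \emph{Electron. J. Probab.} 24, no. 72.
\bibitem{CC} Chang, Y. and Chen, Q. (2024). On the maximal correlation of some stochastic processes. arXiv:2411.17109.
\bibitem{FeL} Feltes, G.L. and Lopes, S.R.C. (2020). Fractionally integrated moving average stable processes with long-range dependence. arXiv:2011.06067.
\bibitem{GL} Garsia, A. and Lamperti, J. (1962). A discrete renewal theorem with infinite mean. \emph{Comment. Math. Helv.} 37, 221--234.
\bibitem{HK} Hassler, U. and Kokoszka, P. (2010). Impulse responses of fractionally integrated processes with long memory. \emph{Econometric Theory} 26, 1855--1861.
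\bibitem{HW} Hedberg, L.I. and Wolff, T.H. (1983). Thin sets in nonlinear potential theory. \emph{Ann. Inst. Fourier} 33(4), 161--187.
\bibitem{HPS} Houdr\'e, C., P\'erez-Abreu, V. and Surgailis, D. (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. \emph{J. Fourier Anal. Appl.} 4, 651--668.
\bibitem{KT} Kokoszka, P.S. and Taqqu, M.S. (1996). Infinite variance stable moving averages with long memory. \emph{J. Econometrics} 73, 79--99.
\bibitem{MY} Maejima, M. and Yamamoto, K. (2003). Long-memory stable Ornstein--Uhlenbeck processes. \emph{Electron. J. Probab.} 8, no. 19.
\bibitem{MORS} Makogin, V., Oesting, M., Rapp, A. and Spodarev, E. (2021). Long range dependence for stable random processes. \emph{J. Time Ser. Anal.} 42, 161--185.
\bibitem{PTA} Pipiras, V., Taqqu, M.S. and Abry, P. (2007). Bounds for the covariance of functions of infinite variance stable random variables with applications to central limit theorems and wavelet-based estimation. \emph{Bernoulli} 13, 1091--1123.
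\bibitem{RR} Rajput, B.S. and Rosi\'nski, J. (1989). Spectral representations of infinitely divisible processes. \emph{Probab. Theory Related Fields} 82, 451--487.
\bibitem{SKM} Samko, S.G., Kilbas, A.A. and Marichev, O.I. (1993). \emph{Fractional Integrals and Derivatives}. Gordon and Breach.
\bibitem{ST} Samorodnitsky, G. and Taqqu, M.S. (1994). \emph{Stable Non-Gaussian Random Processes}. Chapman and Hall.
\bibitem{SSW} Schilling, R.L., Sztonyk, P. and Wang, J. (2012). Coupling property and gradient estimates of L\'evy processes via the symbol. \emph{Bernoulli} 18, 1128--1149.
\end{thebibliography}

\end{document}
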